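# The Minimax Regret of Factorized Execution Policies under Adaptive Feasibility Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy layer for an agent chooses several execution components at once, observes one scalar reward, and must respect a feasible set that can react to earlier interactions. Factorized features are meant to make the cost of learning depend on the number $d$ of component effects rather than the number of complete actions. For three factors with pairwise interactions, existing guarantees show no such gain. Moreover, for general features and polynomially many actions, adaptive action sets raise the minimax regret over $n$ rounds from $\sqrt{dn}$ to $d^{3/4}\sqrt n$, up to logarithms. We show that factorization removes this polynomial penalty. If every feature vector has a bounded number of nonzero entries, regret $(dn)^{1/2+o(1)}$ is achievable under arbitrary adaptive contexts, offsets, and feasible sets. The subpolynomial factor cannot be made polylogarithmic: with four factors and only main effects, adaptive feasibility forces regret $e^{\Omega(\sqrt{\log d})}\sqrt{dn}$. The upper bound rests on a deterministic theorem that represents sparse vectors by signed averages of their predecessors, with every sign chosen online.

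## 1 Introduction

Consider an assistant that selects a memory mode, a tool, and a response style for each request. After an unwelcome answer, the user disables web search. After a helpful one, the assistant records a preference that changes how later requests are described. In both cases, the choices available tomorrow depend on the noisy feedback received today. A guarantee for such an assistant has to allow this dependence.

D. Jin et al. (2026) formalize this setting in their FABLE policy layer. Expected feedback is a known offset plus a linear function of main effects and low-order interactions, and the feasible set is only required to be predictable. They prove regret $\widetilde O(d^{3/2}\sqrt n)$ for Thompson sampling. Their reason for factorizing is that evidence about one action should transfer to actions with common components.

Existing bounds do not establish that benefit. With three factors of $K$ levels each and pairwise interactions, there are $K^3$ actions and $d=\Theta(K^2)$ parameters. The table compares guarantees for horizons polynomial in $K$, omitting logarithms.

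| Method | Regret |
|---|---|
| FABLE (D. Jin et al. 2026) | $K^3\sqrt n$ |
| OFUL (Abbasi-Yadkori et al. 2011) | $K^2\sqrt n$ |
| Optimal for general features (T. Jin 2026) | $K^{3/2}\sqrt n$ |
| One arm per complete action, with a fixed context | $K^{3/2}\sqrt n$ |
| **This paper** | $K^{1+o(1)}\sqrt n$ |
| Lower bound | $K\sqrt n$ |

The obstacle is selection bias. Least squares weights an old observation according to features that arrived after it, and those features may have been selected using its noise. For general features the resulting loss is unavoidable (T. Jin 2026). An improvement must therefore use more than linearity.

We use the fact that a factorized action activates only a few coordinates. Our algorithm, **SPOOL** (*Signed Pools for Optimistic Online Learning*), assigns each observation to signed averages before seeing its reward. These averages concentrate however the environment reacts. The main work is to show that they determine the rewards of almost all played actions.

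We make three contributions.

- We prove regret $(dn)^{1/2+o(1)}$ for every feature map of bounded sparsity under FABLE's assumptions (Theorem 1). This determines the minimax exponent for its dictionary (Corollary 1).
- We prove that $\widetilde O(\sqrt{dn})$ is impossible, even for an additive model on a fixed four-factor catalog (Theorem 2). At polynomial horizons, the worst-case price of adaptive feasibility is thus below every power of $d$ and above every power of $\log d$.
- We prove an online pooling theorem for arbitrary sequences of sparse vectors (Proposition 1). It needs no assumption on conditioning, diversity, or arrival order.

## 2 Related Work

**Oblivious and adaptive action sets.** For polynomially many actions whose features are fixed before play, Auer (2002) and Chu et al. (2011) obtain $\widetilde O(\sqrt{dn})$. We borrow their separation of rounds by confidence width, but their independence argument fails for adaptive sets. Foster and Rakhlin (2020) highlight this gap. T. Jin (2026), the closest work, closes it for unrestricted features: for polynomially large menus with at least $d$ actions and $n\ge d^2$, the rate is $\widetilde\Theta(d^{3/4}\sqrt n)$. His lower bound hides one good action per block among freshly drawn dense vectors. Ours uses the same block scheme with a fixed sparse catalog.

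**Structured and sleeping bandits.** Zimmert and Seldin (2018) study scalar feedback on a full product of factors. Kleinberg et al. (2010) allow availability to change but treat arms as unrelated. Our sparsity assumption concerns the features, and the unknown parameter may be dense.

**Inference from adaptive data.** Predictable weights underlie online debiasing (Deshpande et al. 2018). For general adaptive designs, estimation of a single linear functional can lose a polynomial factor in the dimension (Khamaru et al. 2021; Lattimore 2023). We bound how often a played action can be poorly estimated.

**Sources of the techniques.** Our online clustering adapts the sampled centers of Baswana and Sen (2007). The link between expansion of small sets and approximate low rank comes from Arora et al. (2010). Solving all proper subsystems to leave a connected remainder follows the idea of Weinberg's (1964) many-body expansion. Determinant doubling appears in Awerbuch and Kleinberg (2008). Tree-supported vectors like those in our lower bound appear in Guruswami et al. (2022).

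## 3 Learning from Predictable Pools

### 3.1 Factorized Feedback under Changing Feasible Sets

At round $t\le n$, the learner sees a finite set $\mathcal A_t$, features $x_t(a)\in\mathbb R^d$, and known offsets $\bar b_t(a)$. It selects $a_t\in\mathcal A_t$ and observes

$$
y_t=f_t(a_t)+\varepsilon_t,\qquad f_t(a)=\bar b_t(a)+x_t(a)^\top\theta_\star .
$$

Its feasible-oracle regret is

$$
R_n=\sum_{t=1}^n\Big[\max_{a\in\mathcal A_t}f_t(a)-f_t(a_t)\Big].
$$

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. FABLE's dictionary has twelve blocks, each with at most one nonzero entry, so $s=12$ regardless of the number of levels. Throughout, $s\ge2$ is fixed and constants in $O(\cdot)$ depend only on $s$.

### 3.2 Signed Pools

A *pooling rule* $\psi$ of size $m_\psi$ reads vectors $x_1,x_2,\ldots$ in order. It assigns $\psi_i\in\{-1,0,1\}$ using only $x_1,\ldots,x_i$, and assigns at most $m_\psi$ nonzero values. Once it has assigned exactly $m_\psi$, it is *complete*, with average

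$$
\bar x_\psi=\frac1{m_\psi}\sum_i\psi_ix_i .
$$

For a large parameter $Q$, define

$$
c_s=\frac1{5\cdot2^{s(s+2)}},\qquad \kappa=\lfloor(\log Q)^{c_s}\rfloor,\qquad \Gamma=sQ^{(2^s+1)/\kappa}=Q^{o(1)} .
$$

**Proposition 1 (Online pooling).** *There is $Q_0=Q_0(s)$ with the following property. Suppose $Q\ge Q_0$, $m\ge1$, and $N=\lceil\Gamma dm\rceil\le Q$. There is a family of at most $\exp(O(\log^2Q))$ pooling rules, each of size at least $m$, such that every sequence of $N$ $s$-sparse vectors in the unit ball of $\mathbb R^d$ contains a vector $x_i$ satisfying*

$$
\Big\|x_i-\sum_\psi c_\psi\bar x_\psi\Big\|_2\le\frac1Q,\qquad \sum_\psi|c_\psi|\le\Gamma ,
$$

*for some coefficients $c_\psi$ on the rules completed before position $i$.*

Appendix B gives the proof. Its idea is that pooling vectors with a common coordinate predicts that coordinate's contribution, at the cost of introducing averages of other coordinates. Cancelling these repeatedly spreads the remainder over larger clusters. Once the remainder is spread evenly over a cluster, it is close to a low-dimensional subspace, and a few further pools remove it.

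### 3.3 Optimism Within the Feasible Set

Let $R_\theta\ge1$ bound $\|\theta_\star\|_2$, and fix $\delta\in(0,1)$. With $C_0=C_0(s)$ sufficiently large, put

$$
Q=\max\{Q_0,4dnR_\theta\},\qquad \iota=C_0\log^2Q+\log(1/\delta),
$$

$$
m_h=\lceil32\Gamma^2\iota\,4^h\rceil,\qquad N_h=\lceil\Gamma dm_h\rceil\qquad(h=0,1,\ldots).
$$

Let $h_*$ be the first $h$ with $N_h>n$. For each $h<h_*$, the algorithm keeps a stream of rounds. It runs the rules of Proposition 1, with $m=m_h$, on the first $N_h$ entries of that stream.

**Algorithm 1: SPOOL.** Start with $\mathcal C=\{\theta:\|\theta\|_2\le R_\theta\}$. At each round:

1. Select $a_t\in\arg\max_{a\in\mathcal A_t}\big[\bar b_t(a)+\max_{\theta\in\mathcal C}x_t(a)^\top\theta\big]$.
2. Compute the width $w_t=\max_{\theta,\theta'\in\mathcal C}x_t(a_t)^\top(\theta-\theta')$.
3. Append $x_t(a_t)$ to the stream with the least $h<h_*$ such that $w_t>2^{-h}$, if one exists. Its rules assign their signs.
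4. Observe $y_t$ and form the residual $y_t-\bar b_t(a_t)$.
5. For each newly completed rule $\psi$, let $\bar y_\psi$ be its signed average of residuals. Add to $\mathcal C$ the constraint $|\bar x_\psi^\top\theta-\bar y_\psi|\le\sqrt{2\iota/m_\psi}$.

If $\mathcal C$ becomes empty, play arbitrary feasible actions.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Linear feedback).** All feasible means satisfy $f_t(a)\in[-1,1]$. Given everything determined before $y_t$, including $a_t$, the noise $\varepsilon_t$ is centered and $1$-sub-Gaussian.

**Assumption 2 (Bounded sparse features).** Every $x_t(a)$ is $s$-sparse with $\|x_t(a)\|_2\le1$, and $\|\theta_\star\|_2\le R_\theta$.

**Assumption 3 (Predictable feasibility).** The set $\mathcal A_t$ is nonempty. It is revealed, with its features and offsets, before $a_t$ is selected. All three may depend on $\theta_\star$ and on the entire past.

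Apart from sparsity, these are FABLE's assumptions after moving the onboarding mean into the offset and rescaling the features by a scalar. In its notation one may take $R_\theta=\max\{1,L_xR_b/\sqrt{\lambda_0}\}$.

### 4.2 Regret of pooled optimism

**Theorem 1 (Almost optimal feasible-oracle regret).** *Under Assumptions 1–3, with probability at least $1-\delta$, SPOOL keeps $\theta_\star\in\mathcal C$ at all rounds and has regret*

$$
R_n\le\exp\!\big(O((\log Q)^{1-c_s})\big)\sqrt{dn\log(2/\delta)} .
$$

*In particular, if $R_\theta\le(dn)^{O(1)}$, the choice $\delta=1/(2n)$ gives $\mathbb E R_n\le(dn)^{1/2+o(1)}$.*

Appendix A gives the proof.

**Corollary 1 (Minimax rate for FABLE's dictionary).** *Take three factors with $K$ levels each and a bounded number of task types. If $K^2\le n\le K^{O(1)}$ and $1\le R_\theta\le K^{O(1)}$, the minimax expected regret is $K^{1+o(1)}\sqrt n$.*

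*Proof.* The upper bound is Theorem 1 with $s=12$ and $d=\Theta(K^2)$. For the lower bound, fix the context and one factor. The interaction between the other two encodes a $K^2$-armed bandit with one slightly better arm, which forces regret $\Omega(K\sqrt n)$ (Auer et al. 2002). ∎

### 4.3 A superlogarithmic price of adaptive feasibility

**Theorem 2 (Lower bound for four additive factors).** *There is $c>0$ such that the following holds for all sufficiently large $d$ and all $n\ge d^3$. There is a fixed four-factor catalog with only main-effect features, of dimension at most $d$, on which every algorithm has*

$$
\mathbb E R_n\ge e^{c\sqrt{\log d}}\sqrt{dn}
$$

*for some instance satisfying Assumptions 1–3 with $s=4$, $R_\theta=1$, zero offsets, and standard Gaussian noise.*

Appendix C gives the proof. The same catalog admits regret $\widetilde O(\sqrt{dn})$ when its feasible sets are fixed in advance, so the extra factor is caused by adaptivity.

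## 5 Conclusion

Factorized features admit regret $\sqrt{dn}$ up to a subpolynomial factor even when contexts and permissions react to feedback, and a superlogarithmic factor is necessary. These are asymptotic results about statistical difficulty. SPOOL tracks quasipolynomially many averages, and its constants give no useful guarantee at the catalog sizes in FABLE's experiments. The exact subpolynomial factor remains open, as does whether Thompson sampling attains the same exponent.

## Appendix A. Proof of Theorem 1

**Validity of the pools.** Fix a stream and a rule $\psi$, and set $\psi_t=0$ on rounds that the rule does not read. Each $\psi_t$ is determined before $y_t$, and $\sum_t\psi_t^2\le m_\psi$ always. Assumption 1 therefore gives

$$
\Pr\Big(\Big|\sum_t\psi_t\varepsilon_t\Big|>\sqrt{2m_\psi\iota}\Big)\le2e^{-\iota}.
$$

The sum does not change after completion. There are at most $\exp(O(\log^2Q))$ pairs of streams and rules. Hence, with probability at least $1-\delta$, every added constraint holds for $\theta_\star$. On this event, optimism bounds the regret of round $t$ by $\min\{2,w_t\}$.

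**Length of each stream.** Suppose stream $h$ receives $N_h$ rounds. Let $t$ be the round supplied by Proposition 1. The pools in its representation were completed earlier, so their constraints were in force at round $t$. Since $2^h\le n$,

$$
w_t\le2\Gamma\sqrt{2\iota/m_h}+2R_\theta/Q\le2^{-h}.
$$

This contradicts the assignment of $t$ to stream $h$. Thus the stream has fewer than $N_h$ rounds.

**Summing the regret.** A round in stream $h$ has regret at most $2^{1-h}$. An unassigned round has regret at most $2^{1-h_*}$. Since $N_h=\Theta(\Gamma^3\iota d\,4^h)$, the definition of $h_*$ gives

$$
R_n\le\sum_{h<h_*}2^{1-h}N_h+2^{1-h_*}n=O\big(\sqrt{\Gamma^3\iota dn}\big).
$$

Substituting $\Gamma$ and $\iota$ proves the high-probability bound. The expectation bound follows because $R_n\le2n$. ∎

## Appendix B. Proof of Proposition 1

We call the positions $1,\ldots,N$ *rows*. Write $x_i=\sum_{\alpha=1}^s x_{i,\alpha}$, where $x_{i,\alpha}$ keeps only the $\alpha$-th nonzero entry. Missing entries are treated as zeros in coordinate 1. We call $\alpha$ a *slot*. The symbols $S,S',T$ denote nonempty sets of slots.

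Put $k_{s+1}=\kappa$ and define

$$
k_\ell=k_{\ell+1}^{\,2^{s+2}}\quad(1\le\ell\le s),\qquad
B_\ell=Q^{1/k_{\ell+1}^4}\quad(0\le\ell\le s),\qquad \eta=1/B_0 .
$$

Then $k_1\le(\log Q)^{1/5}$, so $B_0$ exceeds every fixed power of $\log Q$. For $2\le\ell\le s$, let

$$
\xi_{\ell,1}=(3s+6)/k_\ell,\qquad \xi_{\ell,r+1}=24\kappa\sqrt{\xi_{\ell,r}}\quad(1\le r<s).
$$

Let $\Xi$ be the set of these numbers. Solving the recursion gives

$$
1/k_1\le\xi_{\ell,r}\le(24\kappa)^2\xi_{\ell,1}^{\,2^{1-s}}=O(k_{\ell+1}^{-6}).\tag{1}
$$

All inequalities in this appendix are for sufficiently large $Q_0(s)$.

### B.1 Clustering the rows online

A *layout* consists of a set $E\subseteq[N]$ and, for each $S$, a partition of $E$ into *$S$-clusters* whose sizes are at most an integer *cap* $L_S\ge1$. We impose two conditions.

- If $S\subseteq S'$, every $S$-cluster lies in an $S'$-cluster.
- Rows in one $\{\alpha\}$-cluster use the same coordinate in slot $\alpha$.

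Clusters indexed by single slots are called *cells*.

A nonempty set $D\subseteq E$ is *$(S,S',\lambda)$-dense* if, for both $U=S$ and $U=S'$, every $U$-cluster meeting $D$ contains at least $\lambda L_U$ rows of $D$. A layout is *regular* if the following hold for all $S,S'$ and all $\xi\in\Xi$.

- **(R1)** $E\ne\varnothing$ and $L_S\ge mQ^{1/\kappa}$.
- **(R2)** At most $\eta|E|$ rows lie in $S$-clusters of size at most $\eta^\kappa L_S$.
- **(R3)** One can delete at most $Q^{-\xi}|E|$ rows so that no $(S,S',Q^{-\xi})$-dense set of size at most $Q^{-8\kappa\sqrt\xi}L_{S\cup S'}$ remains.

A *program* is a deterministic procedure that builds a layout online. It fixes the caps in advance and decides the membership and clusters of each row on arrival.

**Lemma 1 (Online regularization).** *There is a family of at most $\exp(O(\log^2Q))$ programs, all with caps at least $mQ^{1/\kappa}$, such that on every input sequence some program produces a regular layout.*

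*Proof.* Let $\chi$ be the number of cells, and define the potential

$$
\Phi=\frac{|E|}{\chi}\prod_S L_S^{-1/\kappa}.
$$

Start with all rows, cells given by coordinates, one cluster for each $|S|\ge2$, and all caps equal to $N$. Then $\chi\le sd$, so $\Phi\ge mQ^{1/\kappa}$. There are at most $\chi$ clusters of any one type, so $L_S\ge|E|/\chi\ge\Phi$. Thus (R1) holds as long as $\Phi$ does not decrease.

We show that a failure of (R2) or (R3) permits an online refinement that at least halves a cap and does not decrease $\Phi$.

If (R2) fails, keep the first $\lfloor\eta^\kappa L_S\rfloor$ rows of each $S$-cluster and use this number as the new cap. At least $\eta|E|$ rows remain and $\chi$ does not increase, as required.

**Packing dense sets.** Suppose (R3) fails for $S,S',\xi$. Put

$$
\lambda=Q^{-\xi},\qquad w=Q^{\sqrt\xi},\qquad L'=\lfloor w^{-8\kappa}L_{S\cup S'}\rfloor .
$$

View the rows as edges of a bipartite multigraph whose vertices are the $S$-clusters and the $S'$-clusters. Write $L_u$ for the cap of vertex $u$.

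Repeatedly choose a remaining dense set $D$ with $|D|\le L'$, and delete all edges touching its vertex set $V(D)$. This deletes at most $2|D|/\lambda$ edges. Since (R3) fails, more than $\lambda|E|$ edges are eventually deleted. The chosen sets are therefore vertex-disjoint and have total size $\sigma\ge\lambda^2|E|/2$.

**A randomized refinement.** Let $h=\lceil2/\sqrt\xi\rceil$ and $w'=32hw/\lambda$. By (1),

$$
(32h)^{h+1}\le w,\qquad \lambda^{-h}\le w^3,\qquad w'\le Q^{1/\kappa}\le L_u .
$$

Give each vertex an independent integer height with $\Pr(\text{height}\ge r)=w^{-r}$ for $r\ge0$. Vertex $u$ keeps initially empty lists $H_0(u),\ldots,H_{h-1}(u)$. Define

$$
Z_0(u)=\{u\},\qquad Z_{r+1}(u)=\{z\in H_r(u):\operatorname{height}(z)\ge r+1\}.
$$

Say that $u$ *knows* itself and all members of its lists. Process an arriving edge $uv$ in two steps.

1. If both endpoints know a vertex that has been used as a label fewer than $L'$ times, keep the row and label it with the first such vertex. Otherwise discard it.
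2. For each $r<h$, independently with probability $w'/L_u$, add $Z_r(v)$ to $H_r(u)$. Do the same with $u,v$ exchanged. Both updates use the lists as they were on arrival.

For every $U\subseteq S\cup S'$, split the $U$-clusters by label. Set $L_{S\cup S'}=L'$. The result is again a layout.

A vertex $u$ has at most $L_u$ edges, so induction on $r$ gives $\mathbb E|H_r(u)|\le w'(w'/w)^r$. Hence each vertex knows at most $1+hw(32h/\lambda)^h\le w^5$ vertices in expectation. Every cell that is split lies in one vertex, and its labels are known to that vertex. The expected number of new cells is thus at most $w^5\chi$.

**Counting the kept rows.** Fix a chosen set $D$. An edge $uv\in D$ is a *$(u,r)$-miss* if, on arrival,

$$
Z_{r+1}(u)\cap V(D)=\varnothing\quad\text{and}\quad Z_r(v)\cap V(D)\not\subseteq H_r(u).
$$

Condition on the heights truncated at $r$ and on the coins of levels below $r$. This fixes the evolution of all lists $Z_r$. At a miss, $u$ is offered a vertex of $V(D)$ that is not yet in $H_r(u)$. Its remaining height is independent of the past of $H_r(u)$ and $Z_{r+1}(u)$. It therefore enters $Z_{r+1}(u)$ with probability $w'/(wL_u)$, after which there are no more $(u,r)$-misses.

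The expected number of these misses is at most $\lambda L_u/(32h)$. Density gives $\sum_{u\in V(D)}\lambda L_u\le2|D|$. Summing over $u,r,D$, the expected number of misses is at most $\sigma/16$.

Call an edge of $D$ *good* if both endpoints know a common vertex of $V(D)$ on arrival. If all heights are below $h$, every edge of $D$ is good or a miss. To see this, take the least $r$ for which some endpoint $u$ has $Z_{r+1}(u)\cap V(D)=\varnothing$. At the other endpoint, $Z_r(v)\cap V(D)$ is nonempty. If it lies in $H_r(u)$, the edge is good, and otherwise it is a miss.

Consequently, with probability at least $1-\frac14-\frac18-2Nw^{-h}\ge\frac12$, there are at most $4w^5\chi$ cells and at least $\sigma/2$ good edges.

For each $D$, either all its good edges are kept or some label in $V(D)$ is used $L'\ge|D|$ times. The sets $V(D)$ are disjoint, so the sets of either kind account for at least as many kept rows as they have good edges. At least $\sigma/4$ rows are therefore kept. The potential is multiplied by at least

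$$
\frac{\lambda^2}{8}\cdot\frac{1}{4w^5}\cdot w^8\ge1 .
$$

**Removing the randomness.** There are $\exp(O(N\log N))$ layouts with caps at most $N$. Index the random choices by row, endpoint, level, and order of first appearance of vertices. By a union bound, for each $(S,S',\xi)$ there is a list of $O(N\log N)$ seeds such that every layout satisfying (R1) and failing this instance of (R3) is refined successfully by some seed.

At most $2^s\log_2N$ refinements can occur, so some sequence of them reaches a regular layout. Each refinement is online and comes from a fixed list of $O(N\log N)$ operations. Its new caps depend only on the old caps. Take as programs all sequences of at most this length whose final caps are at least $mQ^{1/\kappa}$. ∎

### B.2 Repeated averaging spreads evenly

Fix a regular layout. Let $M_S(i,j)=1/L_S$ if $i,j$ share an $S$-cluster, and zero otherwise. These matrices have row sums, column sums, and operator norms at most one. A *word* is a product of them. It is *$T$-complete* if the union of the sets indexing its factors is $T$.

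**Lemma 2 (Spreading).** *Let $|T|=\ell\ge2$ and $k=k_\ell$. There is $X\subseteq E$ with $|X|\le s4^sQ^{-\xi_{\ell,1}}|E|$ such that the following holds. After the rows and columns in $X$ are zeroed in every $M_S$, each product of $k$ $T$-complete words has entries at most $(k+1)Q^{\xi_{\ell,s}}/L_T$.*

*Proof.* Write $\xi_r=\xi_{\ell,r}$. Let $X$ be the union of the deletions in (R3) over all $S,S'$ and all $\xi_r$, and use the zeroed matrices.

**Merging two partitions.** For $\xi=\xi_r$ and $g\ge0$, we claim that

$$
M_SM_{S'}g\le Q^{8\kappa\sqrt\xi}M_{S\cup S'}g+e,\qquad e\ge0,\quad\|e\|_2\le2Q^{-\xi/2}\|g\|_2 .\tag{2}
$$

Let $Y$ be the set of rows on which $M_{S'}g>Q^{8\kappa\sqrt\xi}M_{S\cup S'}g$. It avoids $X$. By Markov's inequality, it has at most $Q^{-8\kappa\sqrt\xi}L_{S\cup S'}$ rows in each $(S\cup S')$-cluster. A nonempty intersection of a dense set with such a cluster is dense. Hence $Y$ contains no $(S,S',Q^{-\xi})$-dense set.

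We can therefore exhaust $Y$ by repeatedly removing its remaining rows in a cluster that violates density. This partitions $Y$ into $Y_1$ and $Y_2$, where $Y_1$ has fewer than $Q^{-\xi}L_S$ rows per $S$-cluster and $Y_2$ has fewer than $Q^{-\xi}L_{S'}$ rows per $S'$-cluster. Write $\mathbf 1_Y$ for the diagonal indicator matrix. Both $M_S\mathbf 1_{Y_1}$ and $\mathbf 1_{Y_2}M_{S'}$ have operator norm at most $Q^{-\xi/2}$. Since $M_SM_{S\cup S'}\le M_{S\cup S'}$, (2) holds with $e=M_S\mathbf 1_YM_{S'}g$.

**One complete word.** Read a $T$-complete word $\mathsf w$ from the right. Maintain a bound $Q^yM_Ug+e$, where $U$ is the union of the sets read so far and initially $y=0$. A factor $M_S$ with $S\subseteq U$ preserves the main term. At the $r$-th enlargement of $U$, apply (2) with $\xi_r$.

Before that enlargement, $2y+\xi_1\le\xi_r$. This follows by induction from $\xi_r+16\kappa\sqrt{\xi_r}\le\xi_{r+1}$. Each enlargement thus adds an error of norm at most $2Q^{-\xi_1/2}\|g\|_2$, and there are at most $s-1$ enlargements. Hence

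$$
\mathsf wg\le Q^{\xi_s}M_Tg+e,\qquad \|e\|_2\le Q^{-1/k}\|g\|_2 .
$$

Replacing $e$ by $\min\{e,\mathsf wg\}$ also ensures $\|e\|_1\le\|g\|_1$.

**Iteration.** Start from a standard basis vector and apply this inequality successively to the $k$ words and the remainders. Each main term has entries at most $Q^{\xi_s}/L_T$, and later words do not increase this bound. The final remainder has norm at most $1/Q\le1/L_T$. ∎

### B.3 Predicting within a cluster

**Lemma 3 (Local prediction).** *Let $1\le r\le\sqrt Q$ and $m'\ge1$ be integers, and let $Q^{-2s}\le\gamma\le1$. Suppose at most $Q$ vectors arrive, each of norm at most $Q^s$ and within $\gamma/Q$ of one unknown subspace of dimension at most $r$. There is an online procedure that:*

- *completes $O(r\log Q)$ disjoint signed pools of size $m'$;*
- *leaves at most $O(r^2m'\log Q)$ vectors unpredicted;*
- *expresses every other vector, with error at most $\gamma$, as a combination of earlier pool averages with coefficients at most $4r$ in absolute value.*

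*Proof.* Put $\gamma_0=\gamma/(4r)$. Maintain $\Sigma=\gamma_0^2I+\sum_vvv^\top$, where $v$ ranges over completed averages, and write $\langle u,z\rangle_*=u^\top\Sigma^{-1}z$.

If an arriving vector has $\|u\|_*\le4r$, predict it using

$$
u=\sum_v\langle v,u\rangle_*v+\gamma_0^2\Sigma^{-1}u .
$$

The coefficients are at most $4r$ in absolute value because $\|v\|_*\le1$. The last term has Euclidean norm at most $\gamma_0\|u\|_*\le\gamma$.

Otherwise leave $u$ unpredicted. Add it to the first open pool whose founding vector $z$ satisfies $|\langle u,z\rangle_*|\ge\|z\|_*$, using the sign of this inner product. If there is none, let $u$ found a pool with sign $+1$. When a pool reaches size $m'$, its average has $\|v\|_*\ge1$. Add $vv^\top$ to $\Sigma$ and abandon the other open pools.

In the $*$-geometry, normalized founders of open pools have pairwise inner products below $1/(4r)$ in absolute value. They also lie within $1/Q$ of the subspace. If there were $r+1$ of them, their Gram matrix would have smallest eigenvalue both at least $3/4$ and at most $(r+1)/Q^2$. So at most $r$ pools are open at once.

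Each completion at least doubles $\det\Sigma$. After $h\le Q$ completions, Hadamard's inequality in an orthonormal basis adapted to the subspace gives

$$
2^h\le\det(\Sigma/\gamma_0^2)\le(1+hQ^{2s}/\gamma_0^2)^r\exp\!\big(h(4r/Q)^2\big).
$$

Thus $h=O(r\log Q)$. At most $(h+1)rm'$ vectors are unpredicted. ∎

A *signal* on $F\subseteq E$ is a matrix $g$ with a row $g(i)\in\mathbb R^d$ for each $i\in F$. Put $\|g\|=\max_i\|g(i)\|_2$. The *$S$-rank* of any matrix is the largest rank of its rows within one $S$-cluster.

For $|S|=\ell$, run Lemma 3 on a signal separately in each $S$-cluster, with $r\le2B_\ell^2$ and $m'=\lceil L_S/B_\ell^7\rceil$. By (R1), $m\le m'\le2L_S/B_\ell^7$. The prediction weights form a strictly lower triangular matrix $P$, which we call an *$S$-predictor*. Unpredicted rows are discarded from all subsequent processing. When the hypothesis of Lemma 3 holds,

$$
|P|\le B_\ell^{10}M_S\ \text{ entrywise},\qquad S\text{-rank}(P)=O(r\log Q).\tag{3}
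$$

Each cluster loses at most $L_S/B_\ell^2\le\eta^{\kappa+1}L_S$ rows. By (R2), the total loss is at most $2\eta|E|$.

### B.4 Eliminating the slots

A *filter* is a product

$$
I-W=(I-P_J)\cdots(I-P_1),
$$

where each predictor runs on the rows surviving the earlier ones. All matrix identities below are restricted to surviving rows. If $P_\nu$ has type $S_\nu$, the *cost* of the filter is $\prod_\nu(1+B_{|S_\nu|}^{10})$. A filter increases signal norms by at most its cost. We have $W=\sum_SW_S$, where

$$
W_S=\sum_{\nu:S_\nu=S}P_\nu(I-P_{\nu-1})\cdots(I-P_1).
$$

By (3), $|W_S|$ is bounded entrywise by a nonnegative combination of words. These words begin with $M_S$ and have length at most $J$, and their total weight is at most the cost.

Set

$$
J_1=1,\quad J_\ell=2\ell k_\ell^2J_{\ell-1}+1,\qquad \mu=\log^2Q,\qquad \gamma_\ell=Q^{-2(s-\ell)-1}.
$$

Our parameters give $J_s\le k_2^3$, $\mu^{J_s}\le B_1$, and $3J_s\eta<1$.

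**Lemma 4 (Elimination).** *Let $|T|=\ell$, and let $\zeta\ge1$ satisfy $\zeta\mu^{J_\ell}\le B_1$. Suppose signals $(g_S)_{S\subseteq T}$ arrive row by row on a subset of a regular layout, with $\|g_S\|\le Q^{s-\ell}$ and $S$-rank at most $\zeta B_{|S|}$. An online procedure builds a filter from $J_\ell$ predictors, with types contained in $T$, such that:*

- *(a) at most $(3J_\ell-1)\eta|E|$ rows are discarded;*
- *(b) the cost is at most $B_\ell^{11}$;*
- *(c) each $W_S$ has $S$-rank at most $\zeta\mu^{J_\ell}B_{|S|}$;*
- *(d) $\|(I-W)\sum_Sg_S\|\le\gamma_\ell$.*

*Proof.* For $\ell=1$, use one predictor with $r=\lfloor\zeta B_1\rfloor$ and $\gamma=\gamma_1$. For $\ell\ge2$, argue by induction and put

$$
k=k_\ell,\qquad q=2\ell k^2,\qquad \omega=Q^{1/k},\qquad \rho=\omega^{-(3s+3)}.
$$

Since $B_{\ell-1}=Q^{1/k^4}$,

$$
2^s(2^sB_{\ell-1}^{11})^q\le\omega .\tag{4}
$$

**Cancelling proper subsystems.** Let $\alpha_1,\ldots,\alpha_q$ cycle through $T$. We maintain components $g_S^\nu$ for $S\subsetneq T$, starting from $g_S^0=g_S$.

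At step $\nu$, apply the inductive procedure for $T\setminus\{\alpha_\nu\}$ to the components with $\alpha_\nu\notin S$. Use the parameter $\zeta\mu^{(\nu-1)J_{\ell-1}}$, and call the resulting filter $I-W^\nu$. Define

$$
g_S^\nu=
\begin{cases}
g_S^{\nu-1},&\alpha_\nu\in S,\\[2pt]
-W_S^\nu\displaystyle\sum_{S'\subsetneq T:\ \alpha_\nu\in S'}g_{S'}^{\nu-1},&\alpha_\nu\notin S.
\end{cases}\tag{5}
$$

By (c), the new components have $S$-rank at most $\zeta\mu^{\nu J_{\ell-1}}B_{|S|}$. By (4), their norms are at most $\omega Q^{s-\ell}\le Q^{s-\ell+1}$. Every inductive call is therefore valid.

By (d), $(I-W^\nu)\sum_Sg_S^{\nu-1}$ is within $\gamma_{\ell-1}$ of $\sum_Sg_S^\nu$. For $\Pi=(I-W^q)\cdots(I-W^1)$, it follows that

$$
\Big\|\Pi\sum_{S\subsetneq T}g_S-\sum_{S\subsetneq T}g_S^q\Big\|\le q\omega\gamma_{\ell-1}\le\frac{\gamma_\ell}{2Q}.\tag{6}
$$

**The remainder involves every slot.** Divide the steps into $k$ *phases*, each consisting of $k$ *sweeps* of $2\ell$ steps. Expanding (5) over a sweep gives terms indexed by sequences $S_0,\ldots,S_{2\ell}$ of proper subsets of $T$. Numbering steps within the sweep, we have $\alpha_\nu\in S_{\nu-1}$. Either $S_\nu=S_{\nu-1}$, or the term acquires the factor $-W^\nu_{S_\nu}$.

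The sets $S_0,\ldots,S_{\ell-1}$ cannot all be equal, since their union is $T$. Hence each of $S_\ell,\ldots,S_{2\ell-1}$ was entered through a factor acquired during this sweep. Their union is also $T$. Every word used to bound the term is therefore $T$-complete.

Let $G_{S,S'}$ be the matrix carrying component $S'$ at the start of a phase to component $S$ at its end. Put $\bar G(i,j)=\sum_{S,S'}|G_{S,S'}(i,j)|$. By (4), $\bar G$ is bounded by a combination of words with total weight at most $\omega$. Each word is a product of $k$ complete words and has length at most $J_\ell$.

Take $X$ from Lemma 2 and put $A=\omega(k+1)Q^{\xi_{\ell,s}}$. Expand the entries of each word as sums over paths. Paths avoiding $X$ contribute at most $A/L_T$ to each entry of the combination. In one word, paths visiting $X$ at a specified position have total weight at most $|X|$, because all row and column sums are at most one. Thus

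$$
\sum_{i,j}\big(\bar G(i,j)-A/L_T\big)_+\le\omega(J_\ell+1)|X|.
$$

At the end of each phase, the procedure also discards every row $i$ for which

$$
\sum_j\big(\bar G(i,j)-A/L_T\big)_+>\rho/2 .\tag{7}
$$

This test is online and does not require knowing $X$. It discards at most $2s4^s(J_\ell+1)\omega^{-2}|E|\le\eta|E|$ rows.

**The remainder is nearly low-dimensional.** Fix a $T$-cluster. Every $G_{S,S'}$ acts within such clusters. Suppose that, at the start of a phase, all component values on this cluster lie within $\epsilon$ of a subspace $V$.

Their projections onto $V^\perp$ form a matrix with at most $2^sL_T$ rows and squared Frobenius norm at most $2^sL_T\epsilon^2$. Add its top $r_0=\lceil(2^{s+1}A/\rho)^2\rceil$ right singular vectors to $V$. After projection onto the new $V^\perp$, this matrix has operator norm at most $\epsilon\sqrt{2^sL_T/r_0}$, and its rows still have norm at most $\epsilon$.

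For a row $i$ surviving (7), split the coefficient vector $(G_{S,S'}(i,j))_{S',j}$ by clipping its entries at $\pm A/L_T$. The clipped part has Euclidean norm at most $A\sqrt{2^s/L_T}$. The rest has $\ell_1$ norm at most $\rho/2$. The new component value is therefore within

$$
\big(2^sA/\sqrt{r_0}+\rho/2\big)\epsilon\le\rho\epsilon
$$

of the enlarged subspace.

Start with $V=\{0\}$. After $k$ phases, (1) gives

$$
\dim V\le kr_0=Q^{O(k_{\ell+1}^{-6})}\le B_\ell .
$$

The values of $\sum_Sg_S^q$ lie within $2^s\rho^kQ^{s-\ell}\le\gamma_\ell/(2Q)$ of $V$. These subspaces are used only in the analysis.

**The final predictor.** On each $T$-cluster, the values of $\Pi g_T$ lie in the span of the values of $g_T$. By (6), the signal $\Pi\sum_{S\subseteq T}g_S$ is thus within $\gamma_\ell/Q$ of a subspace of dimension at most $2\zeta B_\ell$ on each cluster. Its norm is at most $Q^s$. Append a $T$-predictor for this signal, with $r=\lfloor2\zeta B_\ell\rfloor$ and $\gamma=\gamma_\ell$. This proves (d).

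The cost is at most $\omega(1+B_\ell^{10})\le B_\ell^{11}$, which proves (b). For $S=T$, (c) follows from (3). For $S\subsetneq T$,

$$
W_S=\sum_{\nu=1}^qW_S^\nu(I-W^{\nu-1})\cdots(I-W^1)
$$

has $S$-rank at most $\sum_{\nu=1}^q\zeta\mu^{\nu J_{\ell-1}}B_{|S|}\le\zeta\mu^{J_\ell}B_{|S|}$. Finally, (a) follows from $q(3J_{\ell-1}-1)+k+2\le3J_\ell-1$. ∎

### B.5 The family of pooling rules

For every program of Lemma 1, run the procedure of Lemma 4 with $T=[s]$ and $\zeta=1$. Take $g_{\{\alpha\}}(i)=x_{i,\alpha}$ and all other components zero. The procedure is well defined on any layout, since regularity is used only in its analysis.

A program, a predictor, and the ordinal number of a pool opened by that predictor together specify a pooling rule. Abandoned pools are rules that never complete. Each rule has a size fixed in advance and at least $m$. Its decision at row $i$ depends only on $x_1,\ldots,x_i$. Each program contributes at most $J_sN$ rules, so the family has the stated size.

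On any input, some program gives a regular layout. Since $3J_s\eta<1$, some row $i$ survives its filter, and

$$
\|x_i-(Wx)(i)\|_2\le\gamma_s=1/Q .
$$

Now expand the filter in the other order:

$$
W=\sum_\nu(I-P_{J_s})\cdots(I-P_{\nu+1})P_\nu .
$$

Each row of $P_\nu x$ is a combination of earlier completed averages $\bar x_\psi$. The pools of one predictor are disjoint, so (3) bounds the total absolute coefficient by $B_{|S_\nu|}^{10}$. Hence $(Wx)(i)$ is a combination of averages completed before $i$. Its total absolute coefficient is at most the cost of the filter, which is at most $B_s^{11}\le\Gamma$. ∎

## Appendix C. Proof of Theorem 2

Notation in this appendix is independent of Appendix B. Put

$$
h=\lfloor\tfrac14\sqrt{\log_2d}\rfloor,\quad D=2^h,\quad g=2h,\quad k=\lfloor(d-4)/(6D)\rfloor,\quad M=3Dk .
$$

For large $d$, we have $k\ge(24D)^{2g+1}$.

**Additive functions with one large value.** Take three parts of $k$ vertices. Include each triple with one vertex per part independently with probability $8D/k^2$. The expected number of edges is $8Dk$. The expected number of Berge cycles of length $r\ge2$ is at most $(3k)^rk^r(8D/k^2)^r=(24D)^r$. Deleting one edge per short cycle shows that there is a hypergraph with exactly $M$ edges and no cycle of length at most $2g+1$.

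For an edge $a$, choose one of its vertices and measure distances from it after deleting $a$. Set $\vartheta_a(v)=(-1/2)^r$ at distance $r\le g$, and zero elsewhere. Put $F(a,e)=\sum_{v\in e}\vartheta_a(v)$.

The other two vertices of $a$ are at distance greater than $g$. Any other edge whose minimum distance is $r\le g$ has one vertex at distance $r$ and two at distance $r+1$. A violation of either statement would give a short cycle. Hence

$$
F(a,a)=1,\qquad |F(a,e)|\le2^{-g}=D^{-2}\quad(e\ne a).
$$

**The catalog and prior.** Each of the first three factors has levels $(b,v)$, where $b\in[D]$ and $v$ lies in the corresponding part. The fourth has one level per edge. Give each factor a null level with effect zero. There are $2M+4\le d$ levels in total. Set

$$
n_0=\lfloor n/D\rfloor,\qquad \Delta=\tfrac14\sqrt{M/n_0},\qquad \tau=\Delta\sqrt{2/D},\qquad \epsilon=\Delta/D^2 .
$$

Independently draw uniform edges $a_1,\ldots,a_D$ and values $u_e$ uniform on $[-\tau,\tau]$. Level $(b,v)$ has effect $\Delta\vartheta_{a_b}(v)$, and level $e$ has effect $u_e$. Action $(b,e)$ selects the three levels $(b,v)$ with $v\in e$, together with level $e$. Its mean is

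$$
\Delta F(a_b,e)+u_e .
$$

Let features be one half of the level indicators, and let $\theta_\star$ be twice the vector of effects. Then features have norm one and $\|\theta_\star\|_2^2\le8M\Delta^2\le1$.

**The feasibility rule.** Use $D$ blocks of $n_0$ rounds. During block $b$, the feasible actions are $(b,e)$ for the *live* edges $e$. Initially all edges are live. When none is live, and in leftover rounds, offer only the all-null action.

At the start of block $b$, first remove every edge played more than $\tau^{-2}$ times so far. This removes at most $Dn_0\tau^2=M/8$ edges over the whole game.

For each remaining edge, let $p_e$ be the posterior density of $u_e$ given the observed history and $a_1,\ldots,a_{b-1}$. Define

$$
q_e(v)=\inf_{|z|\le\epsilon}p_e(v+z),\qquad z_e=\Delta F(a_b,e)\mathbf 1\{e\ne a_b\}.
$$

Independently keep $e$ live with probability $q_e(u_e+z_e)/p_e(u_e)$, and otherwise *reject* it permanently. This is a valid probability because $|z_e|\le\epsilon$.

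The posterior of $(u_e)$ remains a product, and its factors for live edges remain log-concave. Indeed, given $a_b$, survival replaces $p_e$ by a multiple of $q_e(\cdot+z_e)$, which is an infimum of log-concave functions. A reward multiplies one factor by a Gaussian likelihood.

Given the past and $a_b$, the event that $e$ survives with $w_e:=u_e+z_e\in dw$ has probability $q_e(w)\,dw$. This does not depend on $a_b$. Therefore $a_b$ is uniform even given the past, the new live set, and all values $w_e$ of live edges. Their means are

$$
w_e+\Delta\mathbf 1\{e=a_b\},\qquad |w_e|\le\tau\le\Delta/4 .\tag{8}
$$

**Most edges stay live.** The superlevel sets of $p_e$ are intervals, and passing to $q_e$ shortens each by at most $2\epsilon$. The conditional probability of rejection is thus

$$
1-\int q_e\le2\epsilon\sup p_e .
$$

To bound this supremum, use the filtration that contains the observed history and reveals $a_b$ at the start of block $b$. For a live edge,

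$$
p_e(v)=\frac{\mathbf 1\{|v|\le\tau\}\,\pi(v)\mathcal L(v)}{2\tau Z},\qquad \mathcal L(v)=\exp(vY-N_ev^2/2).
$$

Here $\pi(v)\le1$ is the product of past acceptance probabilities, and $Z$ normalizes the density. The edge has been played $N_e$ times, and $Y$ is the sum of its rewards after subtracting the terms $\Delta F(a_b,e)$.

For fixed $v$, the process $\mathbf 1\{e\text{ live}\}\mathcal L(v)/Z$ is a nonnegative supermartingale starting at one. To check this, let $Z'$ be the updated normalizer. At a filtering step, the survival probability is $Z'/Z$. At a play, the predictive density of the centered reward is $Z'/Z$ times the standard normal density. Removing an edge for excess plays only decreases the process.

When $N_e\le\tau^{-2}$,

$$
\sup_{|v|\le\tau}\mathcal L(v)\le\exp(\tau|Y|)\le2\big(\mathcal L(\tau)+\mathcal L(-\tau)\big).
$$

Each edge is therefore rejected in a given block with probability at most $4\epsilon/\tau$. Over all blocks, this is at most $4D\epsilon/\tau\le3/\sqrt D\le1/8$. By Markov's inequality, with probability at least $2/3$ no more than $3M/8$ edges are rejected. In that case at least $M/2$ stay live.

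**Regret in each block.** Condition on the past, a live set of size $M'\ge M/2$, and its values $w_e$. The hidden edge $a_b$ is live with probability at least $1/2$, and is then uniform on the live set.

Let $\mathbb E_a$ refer to the means (8) with $a_b=a$, and let $\mathbb E_0$ refer to the means $w_e$. Let $T_a$ count the plays of $a$ in the block. The divergence from the second experiment to the first is $\Delta^2\mathbb E_0T_a/2$. Pinsker's and Jensen's inequalities give

$$
\frac1{M'}\sum_{a\text{ live}}\mathbb E_aT_a\le\frac{n_0}{M'}+n_0\sqrt{\frac{\Delta^2n_0}{4M'}}\le\frac{n_0}2 .
$$

By (8), every play of another edge loses at least $\Delta/2$. The expected regret of the block is therefore at least $\frac23\cdot\frac12\cdot\frac{n_0}2\cdot\frac\Delta2$. Summing over blocks,

$$
\mathbb ER_n\ge\frac{Dn_0\Delta}{12}=\Omega\big(\sqrt{Ddn}\big)=e^{\Omega(\sqrt{\log d})}\sqrt{dn}.
$$

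Some fixed value of $(a_1,\ldots,a_D,(u_e))$ attains at least this average. It determines the required parameter and predictable feasibility rule. ∎
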